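\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\at}{\widetilde a}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}

\title{Smoothed Analysis of Tensor Decompositions\\ Beyond the Flattening Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

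\begin{abstract}
Bhaskara, Charikar, Moitra and Vijayaraghavan showed that an order $\ell$ tensor in dimension $n$ can be decomposed up to rank about $n^{\lfloor(\ell-1)/2\rfloor}$ once its adversarially chosen components are randomly perturbed. Later work reached rank about $n^{\ell/2}$ for symmetric tensors of even order. This is the point at which every flattening of the tensor runs out of rank. Recent subexponential time algorithms pass this barrier, but only for fully random components.

We pass the barrier in the smoothed model. For every even $\ell\ge10$, we decompose smoothed symmetric tensors with positive weights up to rank about $n^{\ell/2-1}t^{\ell/2-3}\rho^{O(\ell)}$ in time $n^{O(\ell t)}$, where $\rho$ is the length of the perturbation. In particular, subexponential time suffices for rank $n^{\ell-4-\gamma}$, for any $\gamma>0$ and $\rho\ge n^{-c(\ell,\gamma)}$, while no algorithm can go beyond rank $O(n^{\ell-1})$. The algorithm recovers every component, tolerates inverse polynomial noise, and fails with probability $\exp(-n^{\Omega(1)})$. Our main technical result is that the order $\ell$ moments of perturbed vectors determine their higher moments, in a way that a semidefinite program can see.
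\end{abstract}

\section{Introduction}

\subsection{Background}

The matrix $\sum_{i=1}^R a_i\ot a_i$ does not determine the vectors $a_i\in\R^n$. For $\ell\ge3$ the tensor $T=\sum_{i=1}^R a_i^{\ot\ell}$ often does, and many learning algorithms rest on this fact. Recovering the $a_i$ is hard in the worst case. Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV} therefore proposed a smoothed analysis, in which an adversary picks the components and nature perturbs them slightly. Their main theorem and its best known improvement can be summarized as follows.

\begin{theorem}\label{thm:prior}
For fixed $\ell$, the following tensors can be decomposed in polynomial time, with high probability and under inverse polynomial noise.
\begin{enumerate}
\item \cite{BCMV} Order $\ell$ tensors with independently perturbed factors and rank $R\le n^{\lfloor(\ell-1)/2\rfloor}/2$.
\item \cite{MSS,BCPV} Tensors $\sum_{i=1}^R\at_i^{\ot\ell}$ with perturbed $\at_i$, where $\ell\ge4$ is even and $R\le c_\ell\, n^{\ell/2}$.
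\end{enumerate}
\end{theorem}

The singular value estimates behind these results have been sharpened and generalized \cite{ADM,BCPV,BE}, but the exponent $\ell/2$ has not moved. The algorithms flatten $T$ to a matrix and need the vectors $\at_i^{\ot\ell/2}$ to be linearly independent, which is impossible when $R>n^{\ell/2}$. Koszul--Young flattenings \cite{KMW} improve on ordinary flattenings by a constant factor. Counting parameters, on the other hand, allows ranks up to about $n^{\ell-1}$.

\emph{Can smoothed tensors of rank far above $n^{\ell/2}$ be decomposed?} Low-degree lower bounds \cite{Wein} suggest that polynomial time is not enough, even for random components. So the thing to look for is a tradeoff between rank and time. Jha, Mazzali and Xu \cite{JMX} recently gave the first such tradeoff. For $\ell\in\{3,4\}$ and uniformly random sign vectors, they reach rank $n^{\ell/2}t^{\ell/2-1}$, up to logarithms, in time $n^{\widetilde O(t)}$. They find the components as maximizers of $\ip{T,x^{\ot\ell}}$. This approach is not available in the smoothed model, where many components can form a tight cluster whose center scores higher than any of them.

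\subsection{Our Results}

We work in the symmetric, even order version of the model of \cite{BCMV}. This is the setting of part 2 of Theorem~\ref{thm:prior}, with weights added.

\begin{itemize}
\item The adversary picks $a_1,\dots,a_R\in\R^n$ of length at most $1$, and weights $w_i\in[n^{-2\ell},1]$.
\item Independent noise $N(0,\rho^2I/n)$ is added to each $a_i$ to give $\at_i$. Here $0<\rho\le1$.
\item The input is $T+E$, where $T=\sum_{i=1}^R w_i\,\at_i^{\ot\ell}$ and $E$ is an arbitrary small error.
\end{itemize}

Throughout, $\ell\ge10$ is a fixed even integer and $n\ge n_0(\ell)$. We use two integer parameters: $t$ sets the running time, and $L$ sets the failure probability. We assume that
\begin{equation}\label{eq:params}
L\ge\log^2n,\qquad (L/\rho)^{10}\le t\le n,\qquad
R\le n^{\ell/2-1}\,t^{\ell/2-3}\,(\rho/L)^{12\ell}.
\end{equation}
Norms of tensors are Frobenius norms, and norms of matrices are operator norms.

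Let $x_i=\at_i/\norm{\at_i}$, and let $B_0$ be the set of the first $\lceil n/(2L+1)\rceil$ coordinates. With high probability all the $x_i$ lie in
\[
\calK=\{x\in\R^n:\ \norm x=1,\ g(x)\ge0\},\qquad\text{where } g(x)=\norm{x_{B_0}}^2-(\rho/L)^2 .
\]

\begin{definition}
A \emph{pseudo-measure} is a linear functional $\mu$ on real polynomials of degree at most $2\ell t$ such that $\mu[(\norm x^2-1)f]=0$, $\mu[f^2]\ge0$ and $\mu[gf^2]\ge0$ whenever the degrees permit.
\end{definition}

Every finite measure on $\calK$ is a pseudo-measure. Our main technical result says that a pseudo-measure with the right moments of order $\ell$ also has the right higher moments.

\begin{theorem}\label{thm:extend}
Assume \eqref{eq:params}. With probability at least $1-e^{-L}$, the following holds for all $\omega_1,\dots,\omega_R\ge0$, all pseudo-measures $\mu$ and all even $p\le t$:
\[
\Big\lVert\mu[x^{\ot p}]-\sum_i\omega_ix_i^{\ot p}\Big\rVert\ \le\
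n^{O(\ell)}\Big(\Big\lVert\mu[x^{\ot\ell}]-\sum_i\omega_ix_i^{\ot\ell}\Big\rVert+e^{-L}\sum_i\omega_i\Big).
\]
\end{theorem}

A tensor of large order is easy to decompose, and this gives our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Assume \eqref{eq:params}, let $e^{-L/2}\le\eps<1$, and suppose the entries of $E$ have magnitude at most $\eps n^{-C\ell}$. Then an algorithm running in time $n^{O(\ell t)}$ recovers all the terms $w_i\at_i^{\ot\ell}$ from $T+E$, each within error $\eps$, with probability at least $1-2e^{-L}$.
\end{theorem}

Taking $t=\lceil n^\beta\rceil$ and $L=\lceil n^c\rceil$ gives the tradeoff in terms of exponents.

\begin{corollary}\label{cor:exp}
For every even $\ell\ge10$, $\beta\in(0,1)$ and $\gamma>0$ there is $c>0$ such that, for $\rho\ge n^{-c}$, smoothed tensors of rank
\[
R\le n^{\ell/2-1+\beta(\ell/2-3)-\gamma}
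\]
can be decomposed in time $\exp(O_\ell(n^\beta\log n))$, with failure probability at most $2\exp(-n^c)$.
\end{corollary}

For small $\gamma$, the exponent exceeds $\ell/2$ as soon as $\beta>2/(\ell-6)$, and it approaches $\ell-4$ as $\beta\to1$. For example, when $\ell=20$ the rank exponent is $9$ in \cite{BCMV} and $10$ in \cite{BCPV}. We get nearly $12.5$ at $\beta=1/2$ and nearly $16$ in subexponential time, and the limit is $19$. The constant $c$ need not shrink with $\ell$: by \eqref{eq:params}, any fixed $c<\beta/24$ gains a factor $n^{\Omega(\ell)}$ over Theorem~\ref{thm:prior} when $\ell$ is large.

\subsubsection*{Multi-view Models (Section~\ref{sec:learning})}
A model with $\ell$ views provides no cross moments of order above $\ell$, so rank cannot be bought by raising the order. Theorem~\ref{thm:main} lets us learn smoothed exchangeable $\ell$-view models with nearly $n^{\ell-4}$ components, from polynomially many samples and in subexponential time.

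\begin{remark}
The improvement is in the rank, and it has limits. The running time is not polynomial, which is expected in view of \cite{Wein}. Our bound is below the curve $n^{\ell/2}t^{\ell/2-1}$ predicted for random components \cite{JMX} by a factor $nt^2(L/\rho)^{12\ell}$. We gain nothing for very small perturbations such as $\rho=1/n$. Finally, we use positivity, so we do not treat signed weights or asymmetric tensors.
\end{remark}

\subsection{Our Approach}

Suppose that a form of degree $\ell$ is nonnegative on the sphere and vanishes exactly at the points $\pm x_i$. Then any measure with the right moments of order $\ell$ is supported on these points. Dual certificates of this kind are standard in super-resolution \cite{CF} and have been used for tensors \cite{TS,KP}. Below the barrier one can add up squares of forms of degree $\ell/2$ that vanish at all the $x_i$. Above the barrier there are no such forms.

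We instead give each component its own bump of degree $\ell$, and subtract the bumps from a constant. A bump has two factors. The first has degree $\ell-2$ and is built from the \emph{perturbation alone}, so its distribution is beyond the adversary's control. The second is a quadratic that is positive only very close to $x_i$, which separates the members of a cluster.

Far from its own component a bump is negative. So the far part of the certificate is a sum of independent nonnegative polynomials. Their mean is essentially a form of degree $\ell$, which we are free to subtract, and we only need to bound the \emph{lower} tail of the sum. Lower tails of sums of positive semidefinite matrices depend on the variance alone. We reduce the variance by averaging over many tensor factors, a device known from the symmetrization and Kikuchi methods \cite{RRS,BGL,WEM,Has} and also used in \cite{JMX}. This step is Lemma~\ref{lem:bump}.

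The resulting certificate has a small but nonzero value and gradient at each $x_i$. We cancel these with further bumps, each time using the perturbation in a fresh block of coordinates (Lemma~\ref{lem:golf}). This adapts the golfing scheme of Gross \cite{Gross}. Splitting coordinates to gain independence also appears in \cite{BCMV}.

\section{Prior Algorithms}\label{sec:prior}

The algorithm follows a known template \cite{BCMT,BKS,MSS}: extend the given moments to higher order, and then diagonalize a random contraction as in \cite{LRA}. What is new is the analysis. We fix the notation
\[
k=\ell/2,\quad \kappa=k-1,\quad \Lambda=L/\rho,\quad m=\lceil2\Lambda^6\rceil,\quad \zeta=e^{-L},\quad \delta=\Lambda^{-6k}.
\]
Since $n\ge n_0(\ell)$, we may assume that $\Lambda\ge L\ge C_\ell\log n$ for any constant $C_\ell$. Also $n\ge\Lambda^{10}$, $R\le n^\ell\le e^{L/4}$ and $2m+\ell\le t$. Constants in $O(\cdot)$ are absolute.

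\medskip\hrule\smallskip
\noindent\textbf{Algorithm} {\sc Extend}. \textbf{Input:} $T+E$, the parameters in \eqref{eq:params}, and a bound $\eta\ge\norm E$.
\begin{enumerate}\itemsep0pt
\item Find a pseudo-measure $\mu$ with $\norm{\mu[x^{\ot\ell}]-(T+E)}\le2\eta$.
\item View $M=\mu[x^{\ot m}\ot x^{\ot m}\ot x^{\ot\ell}]$ as an $n^m\times n^m\times n^\ell$ tensor.
\item Draw a standard Gaussian $G\in\R^{n^\ell}$. Accept it if $\norm G\le n^\ell$, and if $0$ and the $R$ eigenvalues of $M(\cdot,\cdot,G)$ of largest magnitude are pairwise at least $n^{-6\ell}/2$ apart. Try up to $L$ times.
\item Output $M(u,u,\cdot)$ for each of the $R$ corresponding unit eigenvectors $u$.
\end{enumerate}
\hrule\medskip

Step 1 is a semidefinite program of size $n^{O(\ell t)}$. As is customary, we ignore numerical precision in semidefinite programming and eigendecomposition. Steps 3 and 4 are covered by the following lemma, which is proved in Appendix~\ref{app:stable}.

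\begin{lemma}\label{lem:round}
Suppose $\norm{M-\sum_{i=1}^Ru_i\ot u_i\ot T_i}\le\eta'\le n^{-8\ell}$, where the $u_i$ are orthonormal and $M$ is symmetric in its first two modes. Suppose also that $n^{-3\ell}\le\norm{T_i}\le n^\ell$, and that $\norm{T_i-T_j}\ge n^{-3\ell}$ for $i\ne j$. Then with probability at least $1-e^{-L}$, Steps 3 and 4 return every $T_i$ within error $n^{O(\ell)}\eta'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\eps n^{-C\ell+\ell/2}$, and put $\omega_i=w_i\norm{\at_i}^\ell$ and $T_i=\omega_ix_i^{\ot\ell}$. The event on which we prove Theorem~\ref{thm:extend} includes \eqref{eq:lengths} and \eqref{eq:sep} below. These give $x_i\in\calK$, $1/\Lambda\le\norm{\at_i}\le3$, and $\ip{x_i,x_j}^2\le1-1/(4\Lambda^2)$ for $i\ne j$.

Hence the measure with mass $\omega_i$ at $x_i$ is feasible in Step 1. Moreover $\norm{T_i-T_j}\ge\omega_i/(2\Lambda)\ge n^{-3\ell}$. The vectors $x_i^{\ot m}$ have pairwise inner products of magnitude at most $e^{-m/(8\Lambda^2)}\le\zeta$, so they are within $R\zeta$ of orthonormal vectors $u_i$. By Theorem~\ref{thm:extend} with $p=2m+\ell$, Lemma~\ref{lem:round} applies with $\eta'=n^{O(\ell)}(\eta+\zeta)$. The final error is at most $\eps$ if $C$ is large enough.
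\end{proof}

\paragraph{Sum of squares proofs.}
For polynomials, $f_1\succeq f_2$ means that $f_1-f_2$ agrees on the sphere with $\sigma_0+g\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2\ell t$. This implies $\mu[f_1]\ge\mu[f_2]$ for every pseudo-measure. Sums and products of such representations have the same form. All the representations below have degree at most $\ell t+2m+8\le2\ell t$, so we do not mention degrees again.

For Hermitian matrices, $\succeq$ is the usual order. If $A\succeq0$ and $F$ is a vector of real polynomials, then $F^TAF\succeq0$. In particular, $f\succeq0$ for every even quadratic polynomial $f$ that is nonnegative on the sphere. We say that a Hermitian matrix $A$ on $(\C^n)^{\ot q}$ \emph{represents} $f$ if $f(x)=\ip{x^{\ot q},Ax^{\ot q}}$ for all real unit vectors $x$.

\section{Low Order Moments Robustly Extend}\label{sec:extend}

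In this section we prove Theorem~\ref{thm:extend}. We first isolate the randomness that we will use. We then state the two main lemmas, deduce the theorem from them, and prove them in Sections~\ref{sec:bump} and~\ref{sec:golf}.

\subsection{Keys and Windows}

Partition $[n]$ into blocks $B_0,B_1,\dots,B_{2L}$ whose sizes differ by at most one, and let $N=\lceil n/(6L)\rceil$. For each $i$ and each block $B$, fix a subspace $V_{iB}\subseteq\R^B$ of dimension $2N$ that is orthogonal to $a_i$. Write
\[
\at_i=c_i+\sum_B\beta_{iB}\,\theta_{iB},
\]
where $\theta_{iB}\in V_{iB}$ is a unit vector, $\beta_{iB}\ge0$, and $c_i$ is orthogonal to all the $V_{iB}$. The $\theta_{iB}$ are independent and uniform on their spheres. They are also independent of the $c_i$ and $\beta_{iB}$, and these determine $\norm{\at_i}$.

By chi-squared tail bounds, with probability at least $1-R(2L+2)e^{-\Omega(N)}\ge1-e^{-2L}$ we have $\norm{\at_i}\le3$ and $\beta_{iB}^2\ge\rho^2/(6L)$ for all $i$ and $B$. Then
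\begin{equation}\label{eq:lengths}
1/\Lambda\le\norm{\at_i}\le3\qquad\text{and}\qquad r_{iB}:=\ip{\theta_{iB},x_i}=\beta_{iB}/\norm{\at_i}\ge1/\Lambda .
\end{equation}
We fix such $c_i$ and $\beta_{iB}$. For a union of blocks $S$, the restriction $x_{i,S}$ of $x_i$ to $S$ is now a function of the $\theta_{iB}$ with $B\subseteq S$.

Fix an orthogonal map $J$ of $V_{iB}$ with $J^2=-I$, and let $\xi_{iB}=(\theta_{iB}+\sqrt{-1}\,J\theta_{iB})/\sqrt2$. This is a uniformly random unit vector in an eigenspace of $J$ of complex dimension $N$. Therefore $\E(\xi_{iB}\xi_{iB}^*)^{\ot p}$ is the projection onto the $p$th symmetric power of that eigenspace, divided by its dimension. So
\begin{equation}\label{eq:mom}
\norm{\E(\xi_{iB}\xi_{iB}^*)^{\ot p}}=\tbinom{N+p-1}{p}^{-1}\le p!/N^p\le(p/N)^p .
\end{equation}

\begin{definition}
The \emph{key} of component $i$ in block $B$ is the quadratic form
\[
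z_{iB}(x)=2r_{iB}^{-2}\,|\xi_{iB}^*x|^2=r_{iB}^{-2}\big(\ip{\theta_{iB},x}^2+\ip{J\theta_{iB},x}^2\big).
\]
It satisfies $z_{iB}(x_i)=1$ and $0\preceq z_{iB}\preceq\Lambda^2$.
\end{definition}

We use the block $B_0$ to separate the components. Let $e_i=x_{i,B_0}/\norm{x_{i,B_0}}$. Apply Markov's inequality to \eqref{eq:mom} with $p=3L$. With probability at least $1-e^{-2L}$, we get $\ip{\theta_{iB_0},x_j}^2\le6eL/N\le100\Lambda^{-8}$ for all $i\ne j$. Then the inner products of $\theta_{iB_0}$ with $x_i$ and $e_i$ are at least $1/\Lambda$, while those with $x_j$ and $e_j$ have magnitude at most $1/(2\Lambda)$. Hence
\begin{equation}\label{eq:sep}
\ip{x_i,x_j}^2\le1-\frac1{4\Lambda^2}\quad\text{and}\quad\ip{e_i,e_j}^2\le1-\frac1{4\Lambda^2}\qquad(i\ne j).
\end{equation}
We fix such $\theta_{iB_0}$ as well.

For a union of blocks $S$, let $D_{i,S}(x)$ be the squared distance from $x_S$ to the line spanned by $x_{i,S}$. This is the quadratic form of an orthogonal projection. Write $D_i=D_{i,B_0}$ and $d_i=1-\ip{x_i,x}^2$.

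\begin{definition}
The \emph{window} of component $i$ is $\chi_i=(1-D_i)^m$. We also set
\[
\chi_0=1+\zeta-\sum_{i=1}^R\chi_i\qquad\text{and}\qquad\Psi=\chi_0+\sum_{i=1}^R\chi_id_i .
\]
\end{definition}

Unmarked sums over components run over $1,\dots,R$. The windows form a partition of unity in the following sense (see Appendix~\ref{app:sos}).

\begin{lemma}\label{lem:window}
We have $\chi_i\succeq0$ for all $i\in\{0,1,\dots,R\}$.
\end{lemma}

Since $\chi_i(x_i)=1$, it follows that $\sum_{j\ne i}\chi_j(x_i)\le\zeta$ and $0\le\Psi(x_i)\le\zeta$. One should think of $\Psi$ as a penalty for being away from all the components.

\subsection{Proof of Theorem~\ref{thm:extend}}

Given a pseudo-measure $\mu$ and weights $\omega_i\ge0$, define
\[
\nu[f]=\mu[f]-\sum_i\omega_if(x_i),\qquad\calE=\norm{\nu[x^{\ot\ell}]}+\zeta\sum_i\omega_i .
\]
We write $f\gtrsim f'$ if $\nu[f]\ge\nu[f']-n^{O(\ell)}\calE$ for \emph{all} $\mu$ and $\omega$. Up to $n^{O(\ell)}$ such relations may be added, with coefficients in $[0,n^{O(\ell)}]$. We obtain them from three rules.

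\begin{itemize}
\item[(R1)] If $f-f'$ agrees on the sphere with $\ip{v,x^{\ot\ell}}$, where $\norm v\le n^{O(\ell)}$, then $f\gtrsim f'$. This includes constants, since $\norm x^\ell=1$.
\item[(R2)] If $f\succeq f'-n^{O(\ell)}\zeta$, and $f(x_i)\le f'(x_i)+n^{O(\ell)}\zeta$ for all $i$, then $f\gtrsim f'$. In particular, $\Psi\gtrsim0$.
\item[(R3)] Suppose $f_i\succeq f_i'-\beta d_i$ and $f_i(x_i)=f_i'(x_i)$ for all $i$, where $0\le\beta\le n^{O(\ell)}$ and $|f_i-f_i'|\le n^{O(\ell)}$ on the sphere. Then $\sum_i\chi_if_i\gtrsim\sum_i\chi_if_i'-\beta\Psi$.
\end{itemize}
Rule (R1) is the Cauchy--Schwarz inequality. It gives $\mu[1]\le\sum_i\omega_i+n^\ell\calE$, which implies (R2). Rule (R3) follows from (R2) and Lemma~\ref{lem:window}.

Next we need a name for first order Taylor approximations on the sphere.

\begin{definition}
For $\alpha\in\R$ and $b\in\R^n$, let $b^\perp=b-\ip{b,x_i}x_i$. The \emph{jet} at $x_i$ with data $(\alpha,b)$ is
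\[
\tau_i[\alpha,b](x)=\alpha+\ip{x_i,x}\ip{b^\perp,x},
\]
and its \emph{size} is $|\alpha|+\norm{b^\perp}$. We put $\lin_if=\tau_i[f(x_i),\nabla f(x_i)]$. This depends only on the values of $f$ on the sphere.

Let $S$ be a union of blocks. A family of jets $\tau_i=\tau_i[\alpha_i,b_i]$, $i\in[R]$, is \emph{$S$-adapted} if every $b_i$ lies in $\R^S$, and the data $(\alpha_i,b_i)$ are functions of the $\theta_{jB}$ with $j\in[R]$ and $B\subseteq S$.
\end{definition}

The sizes of an $S$-adapted family are functions of the same variables, since $\norm{b^\perp}^2=\norm b^2-\ip{b,x_{i,S}}^2$. If $S$ omits a block, then $\norm{x_{i,S}}^2\le1-\Lambda^{-2}$ by \eqref{eq:lengths}, and so
\begin{equation}\label{eq:radial}
\norm b\le\Lambda\norm{b^\perp}\qquad\text{for all }b\in\R^S .
\end{equation}

On $(\C^n)^{\ot q}$, let $\calN_i=\sum_{s=1}^q(I-x_ix_i^T)_s$, where the subscript indicates the tensor factor on which a matrix acts. Thus $\calN_i$ counts the factors that are orthogonal to $x_i$. The next lemma bounds the Taylor remainder, and is proved in Appendix~\ref{app:sos}.

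\begin{lemma}\label{lem:taylor}
Let $A$ represent $f$ on $q\le kt$ factors. Suppose that $A\succeq-\sigma(I+\calN_i)$ and $\norm{Ax_i^{\ot q}}\le\sigma$, and put $\beta=11\sigma q\log_2(2q)$. Then
\[
f\succeq-\beta,\qquad f\succeq\lin_if-\beta d_i,\qquad\text{and $\lin_if$ has size at most $\beta$.}
\]
In particular, if $\norm A\le\sigma$ then this applies to both $f$ and $-f$.
\end{lemma}

Here are the two main lemmas. The first says that a sum of windowed bumps can be bounded below as if it had degree $\ell$, up to small jets and a small multiple of $\Psi$.

\begin{lemma}[Bumps]\label{lem:bump}
Let $S$ be a union of blocks that contains $B_0$ and a block $B\ne B_0$. For each $j$, let $Q_j$ be an even quadratic polynomial in $x_S$ with $|Q_j|\le1$ on the sphere. Suppose that $Q_j$ is determined by $\theta_{jB}$ together with the $\theta_{iB'}$ for $i\in[R]$ and $B'\subseteq S\setminus B$. Then there is an $S$-adapted family of jets $\tau_j$ of size at most $\delta$ such that, with probability at least $1-e^{-2L}$,
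\[
\sum_j\chi_j\,z_{jB}^\kappa\,Q_j\ \gtrsim\ \sum_j\chi_j\tau_j-\delta\Psi .
\]
\end{lemma}

The second lemma removes the jets.

\begin{lemma}[Jets]\label{lem:golf}
Let $S\supseteq B_0$ be a union of blocks that omits at least $L$ blocks. Let $(\tau_i)$ be an $S$-adapted family of jets of size at most $\sigma$, where $\sigma\le1$ is deterministic. Then with probability at least $1-Le^{-2L}$,
\[
\sum_i\chi_i\tau_i\ \gtrsim\ -\Lambda^{2k+4}\sigma\,\Psi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:extend}]
The proof has three steps.

\medskip\noindent\emph{Step 1: the penalty is negligible.}
Let $S_1=B_0\cup B_1\cup\dots\cup B_L$ and $S_2=B_0\cup B_{L+1}\cup\dots\cup B_{2L}$. Fix $S\in\{S_1,S_2\}$ and a block $B\ne B_0$ in $S$. Put $\lambda_j=1-D_{j,S}$, $z_j=z_{jB}$ and $Q_j=k\lambda_j-\kappa z_j$, so that $|Q_j|\le\Lambda^3$ on the sphere. The identity
\[
\lambda^k-z^\kappa(k\lambda-\kappa z)=(\lambda-z)^2\sum_{b=0}^{k-2}(b+1)z^b\lambda^{k-2-b}
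\]
shows that $\lambda_j\succeq\lambda_j^k\succeq z_j^\kappa Q_j$. All three polynomials equal $1$ at $x_j$. Apply (R3) with $\beta=0$, then Lemma~\ref{lem:bump} to $Q_j/\Lambda^3$, and then Lemma~\ref{lem:golf}. This gives
\[
\sum_j\chi_j\lambda_j\ \gtrsim\ \sum_j\chi_jz_j^\kappa Q_j\ \gtrsim\ \Lambda^3\Big(\sum_j\chi_j\tau_j-\delta\Psi\Big)\ \gtrsim\ -2\Lambda^{2k+7}\delta\,\Psi .
\]
The left side equals $1+\zeta-\Psi_S$, where $\Psi_S=\chi_0+\sum_j\chi_jD_{j,S}$. So by (R1),
\begin{equation}\label{eq:half}
2\Lambda^{2k+7}\delta\,\Psi\ \gtrsim\ \Psi_S\qquad\text{for }S\in\{S_1,S_2\}.
\end{equation}

We now combine the two halves. For $s=1,2$, write $x_{S_s}=\alpha_sx_{j,S_s}+y_s$ with $\norm{y_s}^2=D_{j,S_s}$. Comparing these two expressions on $B_0$ gives $|\alpha_1-\alpha_2|\le\Lambda(\norm{y_1}+\norm{y_2})$. Hence $\norm{x-\alpha_1x_j}\le2\Lambda(\norm{y_1}+\norm{y_2})$, and we obtain the quadratic inequality
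\[
d_j\preceq8\Lambda^2(D_{j,S_1}+D_{j,S_2}).
\]
Since $\Psi_S(x_i)\le\zeta$, rule (R2) gives $8\Lambda^2(\Psi_{S_1}+\Psi_{S_2})\gtrsim\Psi$. With \eqref{eq:half} this yields $32\Lambda^{2k+9}\delta\,\Psi\gtrsim\Psi$. The coefficient $32\Lambda^{9-4k}$ is at most $1/2$, so
\begin{equation}\label{eq:penalty}
0\gtrsim\Psi .
\end{equation}

\medskip\noindent\emph{Step 2: every jet is negligible.}
Fix $i$, and let $(\alpha,b)$ be either $(\pm1,0)$ or $(0,\pm\mathbf e)$ for a standard basis vector $\mathbf e$. Consider the family that equals $\tau_i[\alpha,b]$ at $i$ and zero elsewhere. It is adapted to a union of at most two blocks that includes $B_0$. By Lemma~\ref{lem:golf} and \eqref{eq:penalty}, we have $\chi_i\tau_i[\alpha,b]\gtrsim0$. Take a union bound over these $2R(n+1)$ families. By linearity,
\begin{equation}\label{eq:jets}
\big|\nu\big[\chi_i\tau_i[\alpha,b]\big]\big|\le(|\alpha|+\norm b)\,n^{O(\ell)}\calE\qquad\text{for all }i,\ \alpha\text{ and }b.
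\end{equation}

\medskip\noindent\emph{Step 3: higher moments.}
Let $f=\ip{v,x^{\ot p}}$ with $\norm v=1$. The symmetric part of the square flattening of $v$ represents $f$ and has norm at most $1$. So $\pm f\preceq1$, and $f-\sum_i\chi_if=(\chi_0-\zeta)f\succeq-\Psi-\zeta$. Apply (R2), then Lemma~\ref{lem:taylor} with (R3), and finally \eqref{eq:penalty} and \eqref{eq:jets}:
\[
f\ \gtrsim\ \sum_i\chi_if-\Psi\ \gtrsim\ \sum_i\chi_i\lin_if-n^2\Psi\ \gtrsim\ 0 .
\]
This holds for every unit tensor $v$, so $\norm{\nu[x^{\ot p}]}\le n^{O(\ell)}\calE$, as claimed. The total failure probability is $O(RnL)\,e^{-2L}\le e^{-L}$.
\end{proof}

\subsection{A Lower Tail Bound for Bumps (Proof of Lemma~\ref{lem:bump})}\label{sec:bump}

Condition on all the $\theta_{iB'}$ with $B'\ne B$, and drop the subscript $B$. The pairs $(\xi_j,Q_j)$ are now independent, and $D_j$ and $\chi_j$ are fixed. Define
\[
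\pi_j=z_j^\kappa Q_j,\qquad\phi_j=z_j^\kappa(Q_j-mD_j),\qquad
h_j=\chi_j\pi_j-\phi_j=z_j^\kappa\big(mD_j-(1-\chi_j)Q_j\big).
\]
Here $\phi_j$ is the bump, an even polynomial of degree at most $\ell$, and $h_j$ is the cost of replacing it by $\chi_j\pi_j$. Let $h=\sum_j(h_j-\E h_j)$. Then
\begin{equation}\label{eq:split}
\sum_j\chi_j\pi_j\ =\ \sum_j(\phi_j-\E\phi_j)\ +\ h\ +\ \sum_j\chi_j\E\pi_j .
\end{equation}
The first sum on the right is handled by (R1). The main task is to show that Lemma~\ref{lem:taylor} applies to $h$ at every $x_i$.

\paragraph{A positive semidefinite representation.}
Let $\Pi$ be the projection that represents $D_j$. Let $\widehat Q_j$ be the real symmetric matrix that represents $Q_j$, so that $\norm{\widehat Q_j}\le1$. On $m+1$ factors, define
\[
\Sigma_j=\Big(\sum_{s=1}^m\Pi_s\Big)\ot I-\big(I-(I-\Pi)^{\ot m}\big)\ot\widehat Q_j .
\]
This matrix represents $mD_j-(1-\chi_j)Q_j$. The $\Pi_s$ are commuting projections, so $\sum_s\Pi_s\succeq I-(I-\Pi)^{\ot m}\succeq0$. Therefore $0\preceq\Sigma_j\preceq(m+1)I$. Also $\Sigma_jx_j^{\ot(m+1)}=0$, because $\Pi x_j=0$.

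On $t$ factors, let $P_j=\frac1t\sum_{s=1}^t(\xi_j\xi_j^*)_s$, which represents $|\xi_j^*x|^2$. Then
\[
H_j=(2r_j^{-2})^\kappa\,P_j^{\ot\kappa}\ot\Sigma_j
\]
represents $h_j$ on $q=\kappa t+m+1\le kt$ factors. With $\Gamma=3\Lambda^6(2\Lambda^2)^\kappa$, we have
\begin{equation}\label{eq:Hj}
0\preceq H_j\preceq\Gamma I,\qquad H_jx_j^{\ot q}=0,\qquad H_j^2\preceq\Gamma^2\,(P_j^2)^{\ot\kappa}\ot I .
\end{equation}

\paragraph{Moments.}
Put
\[
\gamma=\Gamma\Big(\frac{\Lambda^5}{nt}\Big)^{\kappa/2}\le\Lambda^{5k+1}(nt)^{-\kappa/2}.
\]
To expand $(P_j^2)^{\ot\kappa}$, choose two uniformly random factors independently in each of the $\kappa$ groups. If the two choices coincide in exactly $b$ groups, the resulting term is $\xi_j\xi_j^*$ on $2\kappa-b$ distinct factors and the identity on the rest. This happens with probability at most $\binom\kappa bt^{-b}$. By \eqref{eq:mom} and $t\le n$,
\[
\norm{\E(P_j^2)^{\ot\kappa}}\le(2\kappa)!\Big(\frac1{tN}+\frac1{N^2}\Big)^\kappa\le(2\kappa)!\Big(\frac{42L^2}{nt}\Big)^\kappa .
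\]
Consequently,
\begin{equation}\label{eq:var}
\norm{\E H_j^2}\le\gamma^2\qquad\text{and}\qquad\norm{\E H_j}\le\gamma .
\end{equation}

Next fix a unit vector $x$, and let $a=|\xi_j^*x|^2$. Then $\norm{P_jx^{\ot t}}^2\le a/t+a^2$. Write $\norm\cdot_p$ for the $p$th moment norm of a random scalar or vector. By \eqref{eq:mom}, $\norm a_p\le p/N$ for every positive integer $p$. So
\begin{equation}\label{eq:vec}
\norm{H_jx^{\ot q}}_{4L}\le\Gamma\,\norm{a/t+a^2}_{2\kappa L}^{\kappa/2}
\le\Gamma\Big(\frac{2\kappa L}{Nt}+\Big(\frac{4\kappa L}N\Big)^2\Big)^{\kappa/2}\le\gamma .
\end{equation}

\paragraph{Concentration near $x_i$.}
Fix $i$, and condition also on $\theta_i$, which fixes $x_i$ and $\calN_i$. Let $H'=\sum_{j\ne i}(H_j-\E H_j)$. We use the following consequence of Lieb's theorem \cite[Lemma 3.4]{Tropp}. For a fixed Hermitian matrix $A$ and independent random Hermitian matrices $X_j$,
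\[
\E\tr\exp\Big(A+\sum_jX_j\Big)\le\tr\exp\Big(A+\sum_j\log\E e^{X_j}\Big).
\]
Let $\vartheta=1/(\gamma\sqrt R)$. We have $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\log y\le y-1$. Since $H_j\succeq0$, it follows that
\[
\log\E e^{-\vartheta H_j}\preceq-\vartheta\E H_j+\tfrac12\vartheta^2\E H_j^2 .
\]
Take $X_j=-\vartheta H_j$ for $j\ne i$, and $A=-3L\calN_i+\vartheta\sum_{j\ne i}\E H_j$. By \eqref{eq:var} and the monotonicity of $\tr\exp$,
\[
\E\tr\exp(-3L\calN_i-\vartheta H')\le e^{1/2}\tr e^{-3L\calN_i}=e^{1/2}\big(1+(n-1)e^{-3L}\big)^q\le2 .
\]
Note that the term $-3L\calN_i$ has removed the usual dimension factor $n^q$. By Markov's inequality, the trace is at most $e^{3L}$ with probability at least $1-2e^{-3L}$. In that case
\[
H'\succeq-3L\gamma\sqrt R\,(I+\calN_i).
\]

For independent random vectors $V_j$ in a Hilbert space and $p\ge2$, symmetrization and the Kahane--Khintchine inequality give
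\[
\Big\lVert\sum_j(V_j-\E V_j)\Big\rVert_p\le2\sqrt p\,\Big(\sum_j\norm{V_j}_p^2\Big)^{1/2}.
\]
Take $V_j=H_jx_i^{\ot q}$ and $p=4L$. By \eqref{eq:vec} and Markov's inequality, with probability at least $1-e^{-4L}$,
\[
\norm{H'x_i^{\ot q}}\le4e\gamma\sqrt{LR}\le3L\gamma\sqrt R .
\]

The matrix $H=H'+H_i-\E H_i$ represents $h$. Put $\sigma=4L\gamma\sqrt R$, and use \eqref{eq:Hj} and \eqref{eq:var} for the $i$th term. By a union bound, with probability at least $1-e^{-2L}$ we have
\[
H\succeq-\sigma(I+\calN_i)\qquad\text{and}\qquad\norm{Hx_i^{\ot q}}\le\sigma\qquad\text{for all }i.
\]
This is the hypothesis of Lemma~\ref{lem:taylor}. The bound on $R$ in \eqref{eq:params} enters here:
\[
11\sigma q\log_2(2q)\le\sigma tL\le4\Lambda^{5k+3}\sqrt{\frac R{n^{k-1}t^{k-3}}}\le4\Lambda^{3-7k}\le\frac\delta2 .
\]

\paragraph{Completing the proof.}
By Lemma~\ref{lem:taylor}, each $\lin_ih$ has size at most $\delta/2$, and
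\[
(1+\zeta)h=\chi_0h+\sum_i\chi_ih\ \succeq\ \sum_i\chi_i\lin_ih-\tfrac\delta2\Psi .
\]
Also $\pm h\preceq R\Gamma\le n^{O(\ell)}$, and at each $x_i$ the right side equals $h(x_i)+O(\zeta)$. So (R2) gives
\[
h\gtrsim\sum_i\chi_i\lin_ih-\tfrac\delta2\Psi .
\]

The polynomial $\E\pi_i$ is represented on $k$ factors by $\E[(2r_i^{-2}\xi_i\xi_i^*)^{\ot\kappa}\ot\widehat Q_i]$. Since $-I\preceq\widehat Q_i\preceq I$, the norm of this matrix is at most $(2\Lambda^2)^\kappa\kappa!/N^\kappa\le\gamma\le\sigma$. By Lemma~\ref{lem:taylor} and (R3), the jet $\lin_i\E\pi_i$ has size at most $\delta/2$, and
\[
\sum_i\chi_i\E\pi_i\gtrsim\sum_i\chi_i\lin_i\E\pi_i-\tfrac\delta2\Psi .
\]
Substituting both bounds in \eqref{eq:split} proves the required inequality with $\tau_i=\lin_i(h+\E\pi_i)$.

It remains to check that this family is $S$-adapted. The polynomial $h+\E\pi_i$ involves only the variables $x_S$. Its coefficients, and the point $x_{i,S}$, are determined by the $\theta_{jB'}$ with $B'\subseteq S$. So its gradient at $x_i$ lies in $\R^S$, and its value and gradient there are determined by the same variables. Finally, replace $\tau_i$ by zero whenever its size exceeds $\delta$. This keeps the family adapted and changes nothing on the good event. \qed

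\subsection{Cancelling Jets with Fresh Blocks (Proof of Lemma~\ref{lem:golf})}\label{sec:golf}

We describe one round, which uses up one block and shrinks the jets by a factor of three. Let $\tau_i=\tau_i[\alpha_i,b_i]$. Choose a block $B$ outside $S$, and write $z_i=z_{iB}$. Let $u_i(x)=\ip{x_{i,B_0},x}/\norm{x_{i,B_0}}^2$, so that $u_i(x_i)=1$ and $|u_i|\le\Lambda$ on the sphere. Define
\[
Q_i=\alpha_i(k-\kappa z_i)+\Big[u_i\ip{b_i,x}-\tfrac12\ip{b_i,x_i}(1+u_i^2)\Big].
\]
At $x_i$, the bracket has value $0$ and gradient $b_i$. The function $z^\kappa(k-\kappa z)$ has value $1$ and derivative $0$ at $z=1$. Hence $\lin_i(z_i^\kappa Q_i)=\tau_i$.

By \eqref{eq:radial}, we have $|Q_i|\le(2k\Lambda^2+2\Lambda^3)\sigma\le\Lambda^4\sigma$ on the sphere. So $z_i^\kappa Q_i$ is represented on $k$ factors by a matrix of norm at most $\Lambda^{2k+2}\sigma$. Lemma~\ref{lem:taylor}, applied to $-z_i^\kappa Q_i$, gives $\tau_i\succeq z_i^\kappa Q_i-\Lambda^{2k+3}\sigma d_i$. By (R3),
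\[
\sum_i\chi_i\tau_i\ \gtrsim\ \sum_i\chi_iz_i^\kappa Q_i-\Lambda^{2k+3}\sigma\Psi .
\]

Because $(\tau_i)$ is $S$-adapted, $Q_i$ depends on the randomness in block $B$ only through $\theta_{iB}$. So Lemma~\ref{lem:bump} applies to $S\cup B$ and the polynomials $Q_i/(\Lambda^4\sigma)$. It gives an $(S\cup B)$-adapted family $(\tau_i')$ of size at most $\Lambda^4\delta\sigma\le\sigma/3$. With probability at least $1-e^{-2L}$,
\[
\sum_i\chi_i\tau_i\ \gtrsim\ \sum_i\chi_i\tau_i'-2\Lambda^{2k+3}\sigma\Psi .
\]

Perform $L$ such rounds. The coefficients of $\Psi$ add up to at most $3\Lambda^{2k+3}\sigma\le\Lambda^{2k+4}\sigma$. The last family $(\tau_i'')$ has size at most $3^{-L}\le\zeta$, so $\pm\tau_i''\preceq\zeta$. By (R2), $\sum_i\chi_i\tau_i''\gtrsim0$, and the lemma follows. \qed

\section{Learning Multi-view Mixture Models}\label{sec:learning}

In an \emph{exchangeable $\ell$-view model}, a sample is generated by choosing a component $i$ with probability $w_i$, and then drawing independent views $y^{(1)},\dots,y^{(\ell)}\in\R^n$, each with mean $\at_i$. We assume that the views have length at most $n$, and that the $w_i$ and $\at_i$ follow our smoothed model.

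\begin{theorem}
Assume \eqref{eq:params}, and let $e^{-L/3}\le\eps<1$. With probability at least $1-3e^{-L}$, all the $w_i$ and $\at_i$ can be learned to accuracy $\eps$ from $n^{O(\ell)}/\eps^2$ samples, in time $n^{O(\ell t)}$.
\end{theorem}

\begin{proof}
For $p\le\ell$ we have $\E[y^{(1)}\ot\dots\ot y^{(p)}]=\sum_iw_i\at_i^{\ot p}$. By Hoeffding's inequality, the samples give these tensors for $p=\ell-1$ and $p=\ell$ to entrywise accuracy $\eps n^{-C'\ell}$, with probability at least $1-e^{-2L}$. Here $C'$ is any constant we choose. Theorem~\ref{thm:main} then gives estimates of $\omega_i=w_i\norm{\at_i}^\ell$ and of vectors $v_i=\pm x_i$.

We now use \cite[Theorem 2.1]{BCPV}. If $R\le\frac12\binom{n+p-1}p$, then with probability $1-Re^{-\Omega_p(n)}$ the matrix with columns $\at_i^{\ot p}$ has least singular value $\Omega_p((\rho/n)^p/\sqrt R)$. This applies with $p=\ell-1$, because $R\le n^{\ell-4}$. So the linear system
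\[
\sum_i\lambda_iv_i^{\ot(\ell-1)}=\sum_iw_i\at_i^{\ot(\ell-1)}
\]
has least singular value $n^{-O(\ell)}$. Its solution is $\lambda_i=\pm w_i\norm{\at_i}^{\ell-1}$, with the same sign as in $v_i=\pm x_i$. Finally, $\at_i=(\omega_i/\lambda_i)v_i$ and $w_i=\omega_i/\norm{\at_i}^\ell$. Each of these steps magnifies errors by at most $n^{O(\ell)}$.
\end{proof}

\appendix

\section{Stability of the Recovery Algorithm}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $T_0=0$. For $0\le i<j\le R$, the Gaussian $\ip{G,T_i-T_j}$ has standard deviation at least $n^{-3\ell}$. So it has magnitude below $n^{-6\ell}$ with probability at most $n^{-3\ell}$. Hence, with probability at least $1-2n^{-\ell}$, we have $\norm G\le n^\ell$ and the numbers $\ip{G,T_i}$, $0\le i\le R$, are pairwise at least $n^{-6\ell}$ apart.

Whenever $\norm G\le n^\ell$, the matrix $M(\cdot,\cdot,G)$ is within $n^\ell\eta'\le n^{-7\ell}$ of $\sum_i\ip{G,T_i}u_iu_i^T$. By Weyl's inequality, a draw as above is accepted. So all $L$ trials fail with probability at most $e^{-L}$.

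Conversely, for any accepted $G$, Weyl's inequality shows that the numbers $\ip{G,T_i}$, $0\le i\le R$, are pairwise at least $n^{-6\ell}/4$ apart. By the Davis--Kahan theorem, the $R$ computed eigenvectors are within $O(n^{7\ell}\eta')$ of the vectors $\pm u_i$. For the eigenvector $u$ near $\pm u_i$, we get $\norm{M(u,u,\cdot)-T_i}\le n^{O(\ell)}\eta'$.
\end{proof}

\section{Two Sum of Squares Inequalities}\label{app:sos}

\subsection{The Partition of Unity (Proof of Lemma~\ref{lem:window})}

For $i\ge1$ the claim follows from $1-D_i\succeq0$. For $\chi_0$, let $u=\norm{x_{B_0}}^2$, so that $\Lambda^{-2}\preceq u\preceq1$. Since $1-D_i=(1-u)+\ip{e_i,x}^2$, we have
\[
\sum_i\chi_i=\sum_{b=0}^m\binom mb(1-u)^{m-b}\sum_i\ip{e_i,x}^{2b}.
\]
For every $b$ we have $\sum_i\ip{e_i,x}^{2b}\preceq Ru^b$. For $b\ge\Lambda^4$, \eqref{eq:sep} shows that the Gram matrix of the vectors $e_i^{\ot b}$ has off-diagonal entries of magnitude at most $e^{-\Lambda^2/8}$. Its norm is therefore at most $1+Re^{-\Lambda^2/8}$, and so $\sum_i\ip{e_i,x}^{2b}\preceq(1+Re^{-\Lambda^2/8})u^b$. Thus
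\[
\sum_i\chi_i\preceq1+Re^{-\Lambda^2/8}+R\,F(u),\qquad\text{where }F(u)=\Pr[\mathrm{Bin}(m,u)<\Lambda^4].
\]
For $u\in[\Lambda^{-2},1]$ the binomial has mean at least $2\Lambda^4$, so $F(u)\le e^{-\Lambda^4/4}$ by the Chernoff bound.

By the Markov--Luk\'acs theorem, a polynomial that is nonnegative on $[a,1]$ is a combination of $1$, $u-a$, $1-u$ and $(u-a)(1-u)$ with sums of squares as coefficients, with no increase in degree. Hence $F(u)\preceq e^{-\Lambda^4/4}$. The lemma follows because $R(e^{-\Lambda^2/8}+e^{-\Lambda^4/4})\le\zeta$. \qed

\subsection{The Taylor Remainder (Proof of Lemma~\ref{lem:taylor})}

Write $s=\ip{x_i,x}$, $y=x-sx_i$ and $d=d_i$. All identities below hold on the sphere, where $\norm y^2=d$. We first show that every real form $F=\ip{v,x^{\ot2q}}$ satisfies
\begin{equation}\label{eq:frob}
\pm(F-\lin_iF)\preceq C_q\norm v\,d,\qquad\text{where }C_q=q(2+\lceil\log_2q\rceil)\le3q\log_2(2q).
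\end{equation}
For $q=1$ this follows from $F-\lin_iF=\ip{v,y\ot y}-F(x_i)d$.

For $q\ge2$, let $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Put $X_j=x_i^{\ot2q_j}$ and $Y_j=x^{\ot2q_j}-X_j$ for $j=1,2$. Then
\[
F=\ip{v,x^{\ot2q_1}\ot X_2}+\ip{v,X_1\ot x^{\ot2q_2}}-F(x_i)+\ip{v,Y_1\ot Y_2}.
\]
The induction hypothesis applies to the first two terms, and $\lin_i$ fixes the constant. The last term has zero value and gradient at $x_i$. Since $\norm{Y_j}^2=2(1-s^{2q_j})\preceq2q_jd$, it satisfies
\[
\pm\ip{v,Y_1\ot Y_2}\preceq\tfrac12\norm v(\norm{Y_1}^2+\norm{Y_2}^2)\preceq q\norm v\,d .
\]
As $C_{q_1}+C_{q_2}+q\le C_q$, this proves \eqref{eq:frob}.

Now let $X=x_i^{\ot q}$ and $Y=x^{\ot q}-s^qX$, so that $Y\perp X$. Expanding $f$ gives
\[
f=Y^TAY+\ip{v,x^{\ot2q}},\qquad\text{where }v=2X\ot\mathrm{Re}(AX)-(X^TAX)\,X\ot X .
\]
Here $\norm v\le3\sigma$. The matrix $\calN_i$ annihilates $X$ and is at least the identity on $X^\perp$. Therefore
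\[
Y^TAY\succeq-\sigma\,Y^T(I+\calN_i)Y\succeq-2\sigma\,Y^T\calN_iY=-2\sigma qd .
\]
The term $Y^TAY$ has zero value and gradient at $x_i$, so it does not contribute to $\lin_if$. By \eqref{eq:frob},
\[
f\succeq\lin_if-(2\sigma q+3\sigma C_q)d\succeq\lin_if-\beta d .
\]
Next, $\calN_i\preceq qI$ gives $f\succeq-\sigma(q+1)\succeq-\beta$. Finally, the derivative of $x^{\ot q}$ at $x_i$ along a unit vector orthogonal to $x_i$ has norm $\sqrt q$. So $\lin_if$ has size at most $\sigma(1+2\sqrt q)\le\beta$. \qed

\end{document}
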